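# Efficient Designs with Few Distinct Items for the Generalized Partial Credit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Educational tests routinely award partial credit, yet the locally optimal item of the generalized partial credit model (GPCM) only produces the lowest or the highest score. We ask how many distinct items a design needs to be efficient over a range of abilities, and whether partial credit lowers this number. For items with $J+1$ categories and a common discrimination, it does so by a factor that tends to exactly $J^2$ as the weight distribution widens. This holds at every level of efficiency, for both of the usual Bayesian criteria, and without symmetry assumptions. If the discrimination is optimized as well, the same factor appears as a gain in information, and the information of the best one-point design grows quadratically in $J$. The results rest on a bound, valid for any number of items and categories, that compares an arbitrary design with equally spaced Rasch items under all increasing concave criteria at once. Explicit items with finite, ordered thresholds attain the bound asymptotically.

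*Key words:* optimal design; Bayesian design; partial credit model; Rasch model; number of design points; item response theory.

## 1. Introduction

Item response theory relates the answers given in a test to a latent ability. Many tasks can be solved in part and are scored $0,1,\dots,J$. The standard models for such scores are the partial credit model (Masters, 1982) and its generalization, the GPCM (Muraki, 1992). Once items are calibrated, they can be selected to maximize the Fisher information about the ability. This information depends on the ability itself, so it is commonly averaged with respect to a weight distribution. The resulting Bayesian criteria (Firth & Hinde, 1997) were studied for the Rasch model by Graßhoff, Holling, and Schwabe (2012).

Bürkner, Schwabe, and Holling (2018) extended this approach to the GPCM and met with a paradox: the locally optimal item gives positive probability to the scores $0$ and $J$ only. We call such an item *all-or-nothing*. They also examined when a single all-or-nothing item is Bayes optimal, and they determined its best discrimination.

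An all-or-nothing item is informative on a short stretch of the ability scale. Many different ones are needed to cover a wide range, and each must be written and calibrated. This raises a question that does not seem to have been asked. How many distinct items does an efficient design need, and how many of them does partial credit save?

We answer it asymptotically, with exact constants, for items with a common discrimination. Without partial credit, $J^2$ times as many items are needed. Constructing designs that achieve this saving is fairly easy. The main work is to prove that no choice of thresholds and design weights does better, since optimization with a bounded number of design points is not a concave problem.

The closest earlier work is of two kinds. The first concerns the size of designs and mixtures. Braess and Dette (2007) proved that Bayesian D-optimal designs acquire arbitrarily many points as the prior widens, with the logistic model among their examples. Ma, Wu, and Yang (2024) determined, up to constant factors, how many components are needed to approximate Gaussian mixtures, a problem analogous to our case $J=1$.

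The second concerns the optimality of equally spaced nodes. It is classical in the theory of periodic quadrature (Motornyi, 1974; Zhensykbaev, 1981; Babenko, 1987), including variation diminishing kernels (Nguyên, 1987). Faulhuber and Steinerberger (2023) treat a related problem for Gaussian sums. We borrow methods from quadrature theory and claim no novelty for our central inequality when its nodes are real. The GPCM, however, leads to complex nodes, which we handle by counting the zeros of an elliptic function.

Section 2 introduces the model. Section 3 treats uniform weight distributions and Section 4 general ones. Examples and a discussion follow in Sections 5 and 6. The proofs are collected in the Appendix.

## 2. The Model

Consider an item with thresholds $\tau_1,\dots,\tau_J$ and discrimination $\alpha>0$. A person of ability $\theta$ obtains the score $Y=j$ with probability

$$\pi_j(\theta)=\frac{c_je^{j\alpha\theta}}{P(e^{\alpha\theta})},\qquad P(x)=\sum_{j=0}^Jc_jx^j,\qquad c_j=\exp\Big(-\alpha\sum_{i=1}^j\tau_i\Big).$$

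We admit all coefficients with $c_j\ge0$ and $c_0,c_J>0$. This includes the all-or-nothing items, for which $c_1=\dots=c_{J-1}=0$. They are dichotomous items with discrimination $J\alpha$, so restricting a design to them amounts to replacing $(J,\alpha)$ by $(1,J\alpha)$. Except in Proposition 3, $\alpha$ is common to all items and categories.

The Fisher information of an item is $M(\theta)=\alpha^2\operatorname{Var}(Y)$. A *$k$-point design* $\xi$ consists of $k$ items, not necessarily different, with weights $w_i\ge0$ that sum to one. Its information is $M(\theta,\xi)=\sum_iw_iM_i(\theta)$. For a given weight distribution of $\theta$, the Bayesian criteria are $\psi_v(\xi)=\mathbb E[F_v(M(\theta,\xi))]$, where

$$F_0(y)=\log y,\qquad F_{-1}(y)=-1/y,\qquad F_v(0)=-\infty .$$

We use the equivalent quantities $\bar M_v(\xi)=F_v^{-1}(\psi_v(\xi))$, which are the geometric and the harmonic mean of the information. The *efficiency* of $\xi$ is $\bar M_v(\xi)$ divided by the supremum of $\bar M_v$ over designs with any number of points.

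Let $\sigma(x)=1/(1+e^{-x})$ and $\ell(x)=\sigma'(x)=1/(4\cosh^2(x/2))$.

**Proposition 1.** *Every item has nodes $z_1,\dots,z_J$ in the strip $|\operatorname{Im}z|<\pi$, real or in conjugate pairs, such that $M(\theta)=\alpha^2\sum_j\ell(\alpha\theta-z_j)$. Any $J$ real numbers are the nodes of an item with finite thresholds. Hence a $k$-point design has $n=kJ$ nodes and*

$$M(\theta,\xi)=J\alpha^2p(\alpha\theta),\qquad p(x)=\sum_{m=1}^n\omega_m\,\ell(x-z_m),\tag{1}$$

*where each node of item $i$ has weight $\omega_m=w_i/J$. The function $p$ is a positive probability density.*

The nodes come from factorizing $P$, as in Huynh (1994, 1996). They are all real exactly when the score is distributed as a sum of independent Rasch responses. For $J=2$ this means $\alpha(\tau_2-\tau_1)\ge\log4$. Complex nodes cannot be ignored, because the locally optimal items have them for every $J\ge2$. Moreover, a conjugate pair may contribute negative values to (1), so that $p$ is not an ordinary $n$-component mixture.

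## 3. Designs for Uniform Weight Distributions

By (1), the area under $M(\cdot,\xi)$ is always $J\alpha$. A good design for a uniform weight distribution spreads this area evenly, but with finitely many items some ripple remains. For equally spaced nodes with $r$ nodes per unit length, the ripple is

$$W_r(x)=\frac1r\sum_{m\in\mathbb Z}\ell\Big(x-\frac mr\Big)=1+2\sum_{m\ge1}\frac{2\pi^2mr}{\sinh(2\pi^2mr)}\cos(2\pi mrx).\tag{2}$$

Write $\langle\cdot\rangle$ for the mean of a periodic function over a period, and put

$$\rho_v(r)=F_v^{-1}\big(\langle F_v(W_r)\rangle\big),\qquad W_0=0,\qquad\rho_v(0)=0 .$$

Since $|\ell'|\le\ell$, we have $W_r\ge e^{-1/(2r)}$. Together with Jensen's inequality, this gives

$$e^{-1/(2r)}\le\rho_v(r)<1\qquad(r>0).\tag{3}$$

Our central inequality says that the ripple cannot be reduced by unequal spacing, unequal weights, or complex nodes.

**Lemma 1.** *Let $z_1,\dots,z_n$ lie in the strip $|\operatorname{Im}z|<\pi$ and carry weights $\omega_m\ge0$ that sum to one. Suppose that the nonreal nodes occur in conjugate pairs of equal weight. For $T>0$ let*

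$$R(x)=T\sum_{j\in\mathbb Z}\sum_{m=1}^n\omega_m\,\ell(x+jT-z_m).$$

*Then $\langle F(R)\rangle\le\langle F(W_{n/T})\rangle$ for every concave $F$ on an open interval containing the ranges of $R$ and $W_{n/T}$.*

This yields a bound for all designs that has no error term.

**Theorem 1.** *Let $I$ be an interval of length $L$, and put $r=kJ/(\alpha L)$. For every $k$-point design $\xi$ and every nondecreasing concave $F$ on $(0,\infty)$,*

$$\frac1L\int_IF(M(\theta,\xi))\,d\theta\le\Big\langle F\Big(\frac{J\alpha}{L}W_r\Big)\Big\rangle .$$

*In particular, $\bar M_v(\xi)\le(J\alpha/L)\,\rho_v(r)$ for the uniform weight distribution on $I$.*

The bound cannot be improved asymptotically.

**Proposition 2.** *Let the weight distribution be uniform on $[0,L]$, and put $\delta=1/r=\alpha L/(kJ)$. Let $\xi$ give equal weights to the $k$ items with thresholds*

$$\tau_{ij}=\Big(i-\frac12\Big)\frac Lk+\frac1\alpha\log\frac{\sinh(j\delta/2)}{\sinh((J+1-j)\delta/2)} .\tag{4}$$

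*Then $\bar M_v(\xi)=(J\alpha/L)\big(\rho_v(r)+O(1/(kJ))\big)$, where the implied constant depends only on $r$.*

The thresholds (4) are finite and increase with $j$. They describe ordinary items on which every score occurs.

The origin of the factor $J^2$ is now visible. Replacing $(J,\alpha)$ by $(1,J\alpha)$ leaves the area $J\alpha$ unchanged but divides $r$ by $J^2$. An item of the form (4) contributes $J$ bumps to the information function instead of one, and each of them is $J$ times as wide.

## 4. Designs for General Weight Distributions

We now take weight densities $\Pi_s(\theta)=\Pi(\theta/s)/s$ with scale $s>0$. We do not require symmetry, but make the following assumption throughout this section.

**(A)** The density $\Pi$ is bounded. If $v=0$, it has a finite second moment. If $v=-1$, then $\int e^{\kappa u^2}\Pi(u)\,du<\infty$ for some $\kappa>0$.

For integrable $f\ge0$, let $\mathcal A_v(f)=F_v^{-1}\big(\int F_v(f)\,\Pi\,du\big)$. By the inequalities of Jensen and Cauchy–Schwarz, the maximum of $\mathcal A_v(q)$ subject to $\int q\le1$ is

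$$B_0=\exp\int\Pi\log\Pi,\qquad B_{-1}=\Big(\int\sqrt\Pi\Big)^{-2}.$$

It is attained at $q=\Pi$ and at $q=\sqrt\Pi/\int\sqrt\Pi$, respectively. Under (A) it is positive and finite. By (1), every design satisfies $\bar M_v(\xi)\le J\alpha B_v/s$.

A large design is described by two nonnegative functions: the local density $q$ of its weights and the local density $r$ of its nodes. Define

$$G_v(\lambda)=\sup\Big\{\mathcal A_v\big(q\,\rho_v(r)\big):\ \int q\le1,\ \int r\le\lambda\Big\},\tag{5}$$

and let $G_v^{=}(\lambda)$ be the same supremum under the restriction $q=r/\lambda$.

**Theorem 2.** *Let $k,J,\alpha,s$ vary so that $\alpha s\to\infty$ and $kJ/(\alpha s)\to\lambda\in(0,\infty)$.*

*(a) If $k\to\infty$, the supremum of $s\bar M_v(\xi)/(J\alpha)$ over all $k$-point designs tends to $G_v(\lambda)$. The supremum in (5) is attained.*

*(b) The supremum over $k$-point designs with equal weights tends to $G_v^{=}(\lambda)$, whether or not $k\to\infty$.*

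The limits do not depend on $J$. We can therefore compare designs with and without partial credit without solving (5).

**Theorem 3.**

*(a) Fix $J$, $\alpha$, and $\eta\in(0,1)$. Let $k(s)$ be the least number of points of a design with efficiency at least $\eta$ under $\Pi_s$. Let $k^*(s)$ be the least number when all items must be all-or-nothing. Then $\Lambda=\inf\{\lambda:G_v(\lambda)\ge\eta B_v\}$ is positive and finite, and as $s\to\infty$,*

$$k(s)\sim\frac{\Lambda\alpha s}{J},\qquad k^*(s)\sim\Lambda\alpha sJ,\qquad\frac{k^*(s)}{k(s)}\to J^2 .$$

*(b) Fix $s=1$, and optimize over $k$-point designs and over $\alpha>0$. As $k\to\infty$,*

$$\sup\bar M_v\sim C_v\,kJ^2,\qquad C_v=\sup_{\lambda>0}G_v(\lambda)/\lambda\in(0,\infty).$$

*For all-or-nothing items, $\sup\bar M_v\sim C_v\,k$.*

*(c) If the weights in (b) must be equal, then $\sup\bar M_v\sim C_v^{=}\,kJ^2$ as $kJ\to\infty$, where $C_v^{=}=\sup_{\lambda>0}G_v^{=}(\lambda)/\lambda\in(0,\infty)$.*

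Part (c) includes one-point designs. The mean information of the best single item grows like $C_v^{=}J^2$, whereas that of the best all-or-nothing item does not depend on $J$.

Bürkner et al. (2018) allow each step of an item its own discrimination, so that $\pi_j\propto\exp\sum_{i\le j}\alpha_i(\theta-\tau_i)$. This freedom can improve the rates in (b) and (c) by at most a constant factor.

**Proposition 3.** *Let $s=1$, and let the discriminations vary freely over items and categories. Every $k$-point design satisfies $\bar M_v(\xi)\le\pi^2(\sup\Pi)^2\,kJ^2$.*

## 5. Examples

The decimal values below are numerical illustrations. No proof depends on them.

*Example 1* (Uniform distribution): For the uniform density on $[-1,1]$, Theorem 1 shows that constant $q$ and $r$ are optimal in (5). Hence $G_v(\lambda)=G_v^{=}(\lambda)=\rho_v(\lambda/2)/2$. The limiting efficiency depends only on the node spacing $\delta$:

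| $\delta$ | 4 | 6 | 8 | 10 |
|---|---|---|---|---|
| $\rho_0(1/\delta)$ | 0.995 | 0.938 | 0.807 | 0.644 |
| $\rho_{-1}(1/\delta)$ | 0.990 | 0.878 | 0.643 | 0.398 |

On a long interval of length $L$, an efficiency of 99% under $\psi_{-1}$ thus takes about $\alpha L/(4J)$ partial credit items or $\alpha LJ/4$ all-or-nothing items.

For all $k$, $J$, and $\alpha$, Theorem 1 also gives

$$\bar M_v(\xi)\le\frac{kJ^2}{L^2}\,\sup_{r>0}\frac{\rho_v(r)}r .$$

The supremum is about $6.54$ for $v=0$, at $\delta\approx8.9$, and about $5.39$ for $v=-1$, at $\delta\approx6.8$. By Proposition 2, these constants are sharp, even for $k=1$. The corresponding constant in Proposition 3 is $\pi^2\approx9.87$.

*Example 2* (A single item): The advantage of partial credit is already visible in small cases. Let $J=3$ and $\alpha=1$, with uniform weight on $[-2,2]$. The centered all-or-nothing item has $M(\theta)=9\ell(3\theta)$. The item with thresholds $(-\log3,0,\log3)$ has $M(\theta)=3\ell(\theta)$. Their values of $\bar M_{-1}$ are, respectively,

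$$\frac{9}{2+\frac13\sinh6}\approx0.130\qquad\text{and}\qquad\frac{3}{2+\sinh2}\approx0.533 .$$

Lemma 1 of Bürkner et al. (2018) states that the former item is the best one-point design for every symmetric weight distribution. That statement therefore needs a restriction on the spread of the distribution. The criteria are concave in the design measure, but this does not make them concave in the thresholds.

*Example 3* (Normal and logistic distributions): The standard normal density satisfies (A) for both criteria, with $B_0=(2\pi e)^{-1/2}$ and $B_{-1}=(8\pi)^{-1/2}$. The logistic density satisfies (A) for $v=0$ only. Some tail condition is unavoidable for $v=-1$. Every design with finitely many points has $M(\theta,\xi)=O(e^{-\alpha|\theta|})$, so $\bar M_{-1}(\xi)=0$ under a logistic weight distribution with $\alpha s\ge1$.

## 6. Discussion

The local theory suggests that intermediate categories should be avoided. Our results identify what they are good for. They leave the area under the information function unchanged, but allow it to be spread evenly with far fewer distinct items. For a common discrimination the saving is asymptotically $J^2$. It is achieved by items with real nodes, whose scores behave like sums of independent Rasch responses, and no other items improve on it.

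Several qualifications apply. Theorem 3(a) counts distinct items, and a design point may be administered repeatedly through parallel items. It does not assert that a given precision needs $J^2$ times fewer responses. The limit also requires ability ranges that are wide relative to $1/\alpha$, and in parts (b) and (c) the optimal discrimination grows in proportion to $kJ$. For small designs, Theorem 1 remains a valid bound, but it does not identify the optimum.

We have not determined the sharp constant when discriminations vary over items and categories. For uniform weights it lies between the constants of Example 1 and $\pi^2$. It would also be useful to know whether the thresholds of optimal designs must approach a regular pattern, and what replaces the factor $J^2$ in the graded response and sequential models.

## 7. Appendix

**Proof** *(Proposition 1).* The polynomial $P$ has no root in $[0,\infty)$. Hence $P(x)=c_0\prod_j(1+e^{-z_j}x)$, where $|\operatorname{Im}z_j|<\pi$ and the nonreal $z_j$ occur in conjugate pairs. Conversely, real $z_j$ give positive coefficients and thus finite thresholds. Since $M(\theta)$ is the second derivative of $\log P(e^{\alpha\theta})$, the formula for $M$ follows. Finally, $M>0$ and $\int\ell(x-z_j)\,dx=1$. $\square$

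**Proof** *(Lemma 1).* In this proof, periodic means $T$-periodic, and all counts refer to the circle $\mathbb R/T\mathbb Z$. For a real, piecewise continuous, periodic function $u$, let

$$Ku(z)=\int_{\mathbb R}\ell(z-x)u(x)\,dx .$$

This function is analytic for $|\operatorname{Im}z|<\pi$. On the circle, $K$ is self-adjoint and preserves constants and means. Let $S(u)$ be the number of sign changes of $u$. For analytic $h\not\equiv0$, let $Z(h)$ be the number of real zeros, with each multiple zero counted twice. Thus $S(h)\le Z(h)$.

*Step 1: If $u$ is not zero almost everywhere, then $Ku\not\equiv0$ and*

$$Z(Ku)\le S(u).\tag{6}$$

This is a form of the variation diminishing property (cf. Mairhuber, Schoenberg, & Williamson, 1959). The Fourier multiplier of $K$ is

$$\frac{\pi y}{\sinh\pi y}=\prod_{j\ge1}(1+y^2/j^2)^{-1}.$$

It never vanishes, so $h=Ku\not\equiv0$. It also shows that $h-h''$ is the convolution of $u$ with the law of $\sum_{j\ge2}(X_j-X_j')/j$, where the $X_j,X_j'$ are independent standard exponential variables.

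If $f$ is the convolution of $u$ with the law of $\pm X_j/j$, then $u=\pm j^{-1}e^{\mp jx}(e^{\pm jx}f)'$. Hence $u$ takes the sign of $f$ somewhere in each component of $\{f\ne0\}$, and $S(f)\le S(u)$. Iterating and passing to the pointwise limit gives $S(h-h'')\le S(u)$.

By Rolle's theorem, $h+h'=e^{-x}(e^xh)'$ vanishes strictly between consecutive zeros of $h$. It also vanishes at each multiple zero of $h$, so it has at least $Z(h)$ distinct zeros. Between consecutive zeros of $h+h'$, the function $h-h''=-e^x(e^{-x}(h+h'))'$ changes sign. This proves (6).

For $0<\beta<1$, let $\mathcal E_\beta$ be the family of periodic sets $E$ that consist of at most $n$ arcs and have $\langle1_E\rangle=\beta$. Let $E_\beta\in\mathcal E_\beta$ consist of $n$ equal arcs centered at the multiples of $T/n$.

*Step 2: For every $E\in\mathcal E_\beta$,*

$$\max_{\mathbb R}K1_E\ge\max_{\mathbb R}K1_{E_\beta}.\tag{7}$$

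We compare an extremal function with its translates, a method from quadrature theory (cf. Zhensykbaev, 1981). It suffices to show that $E_\beta$ minimizes $\Phi(E)=\langle\exp(aK1_E)\rangle$ for each $a>0$, because (7) then follows as $a\to\infty$.

By compactness there is a minimizer $E$. Let it have $\nu\le n$ nondegenerate arcs with disjoint closures. Put $h=K1_E$ and $H=K(e^{ah})$. By Step 1, $h$ is not constant. Changing $1_E$ by a function $u$ with $\langle|u|\rangle=O(\varepsilon)$ changes $\Phi$ by $a\langle Hu\rangle+O(\varepsilon^2)$. Moving two endpoints while preserving the measure therefore shows that $H$ has a common value $\mu>0$ at all $2\nu$ endpoints. With $\mu'=a^{-1}\log\mu$, (6) gives

$$Z(H-\mu)\le S(e^{ah}-\mu)=S(h-\mu')\le S(1_E-\mu')\le2\nu .$$

So the endpoints are the only zeros of $H-\mu$, and they are simple. Furthermore,

$$\langle(1_E-\beta)(H-\mu)\rangle=\langle(h-\beta)e^{ah}\rangle>0 .$$

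It follows that $H>\mu$ inside $E$ and $H<\mu$ outside $E$. If $\nu<n$, we could lower $\Phi$ by shortening one arc slightly and inserting a new arc in the middle of a gap. Hence $\nu=n$.

Let $d_0$ be the least positive period of $E$, and write $\Delta_df=f(\cdot+d)-f$. For $0<d<d_0$, the function $\Delta_d1_E$ is nonzero on a set of positive measure. By Step 1, neither $\Delta_dh$ nor $\Delta_dH$ vanishes identically. Apart from finitely many points, $\Delta_dH$ has the sign of $\Delta_d1_E$ wherever the latter is nonzero. Therefore

$$S(\Delta_d1_E)\le S(\Delta_dH)\le Z(\Delta_dH)\le S(\Delta_de^{ah})=S(\Delta_dh)\le S(\Delta_d1_E).$$

Equality holds throughout, so all zeros of $\Delta_dH$ are simple. Their number is thus locally constant in $d$, and hence constant on $(0,d_0)$. For small $d$ we have $S(\Delta_d1_E)=2n$, so this holds for all $d\in(0,d_0)$.

Now choose two consecutive left endpoints of $E$ at a distance $d\le T/n$. Two jumps cancel in $\Delta_d1_E$, so its total variation is at most $4n-2$. Each sign change requires a variation of $2$, and so $S(\Delta_d1_E)<2n$. Consequently $d_0\le d\le T/n$. Since $E$ has only $n$ arcs, $d_0=T/n$, and $E$ is a translate of $E_\beta$. This proves (7).

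*Step 3: If the nodes are distinct modulo $T$, there are $E\in\mathcal E_\beta$ and $\gamma\in\mathbb R$ with*

$$K1_E(z_1)=\dots=K1_E(z_n)=\gamma\ge\max_{\mathbb R}K1_E.\tag{8}$$

This is an analogue for complex nodes of the splines with prescribed equal extrema used by Motornyi (1974). Following Hobby and Rice (1965), consider the sphere $\{y\in\mathbb R^{2n+1}:\sum|y_i|=T\}$. Divide $[0,T)$ into consecutive intervals of lengths $|y_i|$, and let $g_y$ be the periodic function equal to $\operatorname{sign}y_i$ on the $i$th interval. The map $y\mapsto g_y$ is odd and continuous into $L^1[0,T]$. The number of sign changes on a circle is even, so $g_y=2\cdot1_E-1$ for a set $E$ with at most $n$ arcs.

Put $\gamma_y=n^{-1}\sum_mKg_y(z_m)$, which is real, and

$$\Psi(y)=\big(Kg_y(z_m)-\gamma_y,\ (Kg_y)'(z_m)\big)_{m=1,\dots,n}.$$

Entries at conjugate nodes are conjugate, and the first components sum to zero. Thus $\Psi$ is an odd continuous map into a real vector space of dimension $2n-1$.

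Suppose that $\Psi(y)=0$ and that $g_y$ is not constant. Summing over the components $[x_1,x_2]$ of $E$ in $\mathbb R$, we have

$$Kg_y(z)=-1+2\sum\big(\sigma(z-x_1)-\sigma(z-x_2)\big).$$

The series converges locally uniformly away from its poles. It extends $Kg_y$ to a nonconstant elliptic function with periods $T$ and $2\pi i$, whose poles are simple and lie at the endpoints of $E$ shifted by $i\pi$. There are at most $2n$ poles in a period cell, so $Kg_y-\gamma_y$ has at most $2n$ zeros there, counted with multiplicity. The $n$ nodes are already multiple zeros. They are therefore exactly double, and there are no other zeros. Hence $Kg_y-\gamma_y$ does not change sign on $\mathbb R$, and its mean $\langle g_y\rangle-\gamma_y$ is not zero.

Let $b=2\beta-1$. By compactness, there is $\varepsilon>0$ such that $|\gamma_y-\langle g_y\rangle|\ge\varepsilon$ whenever $\Psi(y)=0$ and $|\langle g_y\rangle|\le|b|$. Let $\chi(x)=\max(-1,\min(1,x))$. The Borsuk–Ulam theorem states that an odd continuous map from the $2n$-sphere to $\mathbb R^{2n}$ has a zero. It gives a point $y$ with

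$$\Psi(y)=0,\qquad\langle g_y\rangle=b\,\chi\big((\gamma_y-\langle g_y\rangle)/\varepsilon\big).$$

Here $|\langle g_y\rangle|\le|b|$, so the value of $\chi$ is $\pm1$. Replacing $y$ by $-y$ if necessary, we may assume that it is $1$. Then $\langle g_y\rangle=b<\gamma_y$, and so $Kg_y\le\gamma_y$ on $\mathbb R$. This is (8) with $\gamma=(1+\gamma_y)/2$.

*Step 4: Conclusion.* Write $W=W_{n/T}$. Both $R$ and $W$ have mean one. On a compact interval, a continuous concave function is a uniform limit of affine functions minus nonnegative combinations of functions $(\cdot-c)_+$. It therefore suffices to prove

$$\langle(R-c)_+\rangle\ge\langle(W-c)_+\rangle\qquad\text{for all real }c .$$

By continuity, we may assume that the nodes are distinct modulo $T$. The inequality is immediate for $c\le\min W$ and for $c\ge\max W$.

The function $W$ is even and elliptic of order two, with periods $T/n$ and $2\pi i$. It is therefore strictly monotone on $[0,T/(2n)]$, and by (2) its maximum is at $0$. For each remaining $c$, the set $\{W>c\}$ thus equals some $E_\beta$, up to endpoints. Take $E$ and $\gamma$ from Step 3. Unfolding the periodic sums and using (8) and (7), we get

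$$\langle1_ER\rangle=\sum_m\omega_mK1_E(z_m)=\gamma\ge K1_{E_\beta}(0)=\langle1_{E_\beta}W\rangle .$$

Hence $\langle(R-c)_+\rangle\ge\langle1_ER\rangle-c\beta\ge\langle1_{E_\beta}W\rangle-c\beta=\langle(W-c)_+\rangle$. $\square$

**Proof** *(Theorem 1).* Apply Lemma 1 to the nodes in (1), with $T=\alpha L$. Since $p>0$, we have $Tp\le R$, that is, $M(\theta,\xi)\le(J\alpha/L)R(\alpha\theta)$. As $\theta$ runs through $I$, the argument $\alpha\theta$ runs through one period of $R$. The claim follows from the monotonicity of $F$ and the lemma. $\square$

**Proof** *(Proposition 2).* Take the nodes $z_m=(m-\frac12)\delta$, $1\le m\le n=kJ$, and assign them to items in consecutive blocks of $J$. The Gaussian binomial theorem gives

$$\prod_{m=1}^J\big(1+xe^{-(m-(J+1)/2)\delta}\big)=\sum_{j=0}^Jx^j\prod_{i=1}^j\frac{\sinh((J+1-i)\delta/2)}{\sinh(i\delta/2)} .$$

Since $e^{-\alpha\tau_j}=c_j/c_{j-1}$, these items have the thresholds (4).

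We have $M(\theta,\xi)=(J\alpha/L)U(\alpha\theta)$ with $U(x)=\delta\sum_{m=1}^n\ell(x-z_m)$. On $[0,n\delta]$ we have $U\ge\delta\ell(\delta/2)$, and $\ell(x)\le e^{-|x|}$ implies

$$0\le W_r(x-\delta/2)-U(x)\le e^{-x}+e^{x-n\delta}.$$

The mean of $F_v(U)$ over this interval therefore differs from $\langle F_v(W_r)\rangle$ by at most $2F_v'(\delta\ell(\delta/2))/(n\delta)$. Both means lie in a compact interval, depending only on $r$, on which $F_v^{-1}$ is Lipschitz. $\square$

**Proof** *(Theorem 2).* Put $t=\alpha s$ and $f_t(u)=tp(tu)$. Then $f_t$ is a probability density, $n/t\to\lambda$, and

$$\bar M_v(\xi)=\frac{J\alpha}s\,\mathcal A_v(f_t).\tag{9}$$

We will use the estimate

$$|\ell(x+iy)|=\frac1{2\cosh x+2\cos y}\le\frac1{4\sinh^2(x/2)} .\tag{10}$$

*Upper bound.* Take any sequence of designs, and pass to a subsequence along which $\mathcal A_v(f_t)$ tends to its upper limit. Let $Q_t$ and $N_t$ be the measures that place masses $\omega_m$ and $1/t$, respectively, at the points $\operatorname{Re}z_m/t$. We may assume that they converge vaguely to measures $Q$ and $N$. Let $q$ and $r$ be the densities of the absolutely continuous parts of $Q$ and $N$. Then $\int q\le1$ and $\int r\le\lambda$. For equal weights, $q=r/\lambda$.

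We first show that little information crosses a typical point. The integral of the right side of (10) over $[d,\infty)$ is $1/(e^d-1)$. Accordingly, define

$$\zeta_t(u)=\sum_m\frac{\omega_m}{\exp|tu-\operatorname{Re}z_m|-1}.$$

Since $\int_0^\infty(e^x-1)^{-1/2}dx=\pi$, we have

$$\int\sqrt{\zeta_t}\,du\le\frac{2\pi}t\sum_m\sqrt{\omega_m}\le\frac{2\pi\sqrt n}t\to0 .$$

Along a further subsequence, $\zeta_t\to0$ almost everywhere. Call $u$ *regular* if $\zeta_t(u)\to0$ and $u$ is not an atom of $Q+N$. Almost every point is regular.

Let $I=[a,b]$ have regular endpoints. Let $p_I$ be the part of the sum (1) with $\operatorname{Re}z_m\in tI$, and let $\tilde p_I=\sum_{j\in\mathbb Z}p_I(\cdot+jt|I|)$. By (10),

$$\int_{tI}|p-\tilde p_I|\le\int_{tI}|p-p_I|+\int_{\mathbb R\setminus tI}|p_I|\le\zeta_t(a)+\zeta_t(b)\to0 .\tag{11}$$

Fix $\varepsilon\in(0,1]$. Put $F(y)=F_v(y+\varepsilon)-F_v(\varepsilon)$ for $y\ge0$, and $F(y)=F_v'(\varepsilon)y$ for $y<0$. This function is concave and Lipschitz, and $0\le F(y)\le C_\varepsilon\sqrt y$ for $y\ge0$. The function $\bar F(x,y)=\langle F(xW_y)\rangle$ is continuous on $[0,\infty)^2$. At $y=0$ this follows from $\langle\sqrt{W_y}\rangle\le\sqrt y\int\sqrt\ell=\pi\sqrt y$.

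Apply Lemma 1 to the nodes of $p_I$, with normalized weights and $T=t|I|$. Together with (11), it yields

$$\frac1{|I|}\int_IF(f_t)\,du\le\bar F\Big(\frac{Q_t(I)}{|I|},\frac{N_t(I)}{|I|}\Big)+o(1).$$

If $Q_t(I)=0$, this follows from (11) alone.

The functions $F(f_t)$ are bounded in $L^2(\mathbb R)$, so a subsequence has a weak limit $\Gamma$. Let $t\to\infty$ in the last inequality, and then shrink $I$ to a point through intervals with regular endpoints. Lebesgue's differentiation theorem gives $\Gamma\le\bar F(q,r)$ almost everywhere. Since $\Pi\in L^2$ and $F_v\le F+F_v(\varepsilon)$,

$$\lim\int F_v(f_t)\,\Pi\,du\le\int\big\langle F_v\big(q(u)W_{r(u)}+\varepsilon\big)\big\rangle\,\Pi(u)\,du .$$

The mean inside the integral is at most $q(u)$. As $\varepsilon\downarrow0$, it decreases to $F_v(q(u)\rho_v(r(u)))$. Monotone convergence gives

$$\lim\mathcal A_v(f_t)\le\mathcal A_v(q\,\rho_v(r)).\tag{12}$$

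*Lower bound.* Let $(q,r)$ be admissible in (5), with $q=r/\lambda$ in case (b). We may assume $\mathcal A_v(q\rho_v(r))>0$, so that $q,r>0$ almost everywhere on $\{\Pi>0\}$.

Choose a set of positive measure on which $q>0$ and $r$ is bounded away from $0$ and $\infty$. Multiplying both functions on this set by a factor slightly below one changes $\mathcal A_v(q\rho_v(r))$ arbitrarily little. We may therefore assume that, for some $\varepsilon>0$,

$$\int q+\varepsilon/\lambda<1,\qquad\int r+\varepsilon<\lambda .\tag{13}$$

We first place a few real nodes that keep the information from being too small anywhere. Take $\kappa$ from (A), or $\kappa=1$ if $v=0$. Choose $u_0,D>0$ with $2/(\kappa u_0)+2u_0/D<\varepsilon$. Use as nodes the multiples of $D$ in $[-tu_0,tu_0]$ and the points

$$\pm\frac{t^2}{\kappa m},\qquad1\le m\le\lceil t/(\kappa u_0)\rceil .$$

For large $t$ there are fewer than $\varepsilon t$ of them. Every point $tu$ lies within $D+\kappa u^2$ of a node. This is clear for $|u|\le u_0$. For $|u|>u_0$, put $x=t/(\kappa|u|)$ and $m=\lceil x\rceil$. Then

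$$0\le t|u|-\frac{t^2}{\kappa m}=t|u|\,\frac{m-x}m\le\frac{t|u|}x=\kappa u^2 .$$

Give each of these nodes the weight $1/(\lambda t)$. Since $\ell(x)\ge e^{-|x|}/4$, they contribute at least $g(u)=e^{-D-\kappa u^2}/(4\lambda)$ to $f_t(u)$. By (A), $F_v(g)\Pi$ is integrable.

Next, take nonnegative step functions $q',r'$ with compact support that satisfy (13), with $q'=r'/\lambda$ in case (b). On each interval $I$ on which both are constant and $r'>0$, add the nodes in $(\mathbb Z/r')\cap tI$ with weights $q'/(tr')$. Their contribution to $f_t(u)$ is $q'W_{r'}(tu)+o(1)$, locally uniformly in the interior of $I$. By (13), the number of nodes divided by $n$ and the total weight both have upper limits below one.

These nodes can be grouped into items by Proposition 1. In case (a), $J=o(t)$. By repeating nodes, we enlarge each of the finitely many groups of equal weight to a multiple of $J$. This adds $o(t)$ nodes and weight $o(1)$. We then split the groups into at most $k$ items and scale the weights up to total one. In case (b), all weights equal $1/(\lambda t)$. We add real nodes until there are $n$, group them arbitrarily, and replace the weights by $1/n\sim1/(\lambda t)$.

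In both cases, averaging over the periods of $W_{r'}(tu)$, whose lengths tend to zero, gives

$$\liminf\int F_v(f_t)\,\Pi\,du\ge\int\big\langle F_v\big(g(u)+q'(u)W_{r'(u)}\big)\big\rangle\,\Pi(u)\,du .$$

Now let $(q',r')\to(q,r)$ in $L^1$ and almost everywhere. By Fatou's lemma with the minorant $F_v(g)\Pi$, the lower limit of the right side is at least $\int F_v(q\rho_v(r))\Pi\,du$. This proves both limits in the theorem. Applying (12) to asymptotically optimal designs shows that the supremum in (5) is attained. $\square$

**Proof** *(Theorem 3).* We begin with three properties of $G_v$.

First, the fourth root of the right side of (10) is integrable. Hence, for an absolute constant $C'$,

$$\int f_t^{1/4}\,du\le C't^{-3/4}\sum_m\omega_m^{1/4}\le C'(n/t)^{3/4}.$$

Since $\mathcal A_v(f_t)\le(\int f_t^{1/4}\Pi)^4$, every design satisfies

$$\mathcal A_v(f_t)\le\min\{B_v,\ C(n/t)^3\},\tag{14}$$

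where $C$ depends only on $\Pi$. By Theorem 2, $G_v(\lambda)\le\min\{B_v,C\lambda^3\}$.

Second, $G_v(\lambda)\to B_v$ as $\lambda\to\infty$. To see this, take the density $q$ that attains $B_v$ and $r(u)=\lambda/(\pi(1+u^2))$, and use (3) and dominated convergence. For $v=-1$, domination follows from $\int\sqrt\Pi\,e^{\kappa u^2/4}du<\infty$, a consequence of (A) and the Cauchy–Schwarz inequality. The same $r$ with $q=r/\lambda$ shows that $G_v^{=}(\lambda)>0$ for large $\lambda$.

Third, $G_v$ is nondecreasing, and it is strictly increasing wherever it is positive. Indeed, let $(q,r)$ attain $G_v(\lambda)>0$, and let $\lambda'>\lambda$. By (3), there is $r_1$ such that the set $\{\Pi>0,\ \rho_v(r)<\rho_v(r_1)\}$ has positive measure. Replace $r$ by $r_1$ on a subset of positive measure at most $(\lambda'-\lambda)/r_1$. The new pair is admissible for $\lambda'$ and has a strictly larger value.

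(a) These properties show that $0<\Lambda<\infty$, that $G_v(\lambda)<\eta B_v$ for $\lambda<\Lambda$, and that $G_v(\lambda)>\eta B_v$ for $\lambda>\Lambda$. By the second property, (14), and Theorem 2, the supremum of $\bar M_v$ over all designs is asymptotic to $J\alpha B_v/s$.

The supremum of the efficiency of designs with $\lceil\lambda\alpha s/J\rceil$ points therefore tends to $G_v(\lambda)/B_v$. Hence $k(s)\sim\Lambda\alpha s/J$. Applying Theorem 2 with $(1,J\alpha)$ in place of $(J,\alpha)$ gives the same limit for designs with $\lceil\lambda J\alpha s\rceil$ all-or-nothing items. Hence $k^*(s)\sim\Lambda\alpha sJ$.

(b), (c) Here $t=\alpha$ and $n\to\infty$, and (9) becomes

$$\frac{\bar M_v(\xi)}{kJ^2}=\frac tn\,\mathcal A_v(f_t).$$

Choosing $\alpha=n/\lambda$ and applying Theorem 2 gives the lower bounds. For the upper bounds, take any sequence of designs and discriminations, and pass to a subsequence with $n/t\to\lambda\in[0,\infty]$. If $\lambda$ is $0$ or $\infty$, the right side tends to zero by (14). Otherwise, by Theorem 2, its upper limit is at most $G_v(\lambda)/\lambda$ in (b) and $G_v^{=}(\lambda)/\lambda$ in (c). The first two properties show that the constants are finite and positive. Since $\alpha$ is free, the statement on all-or-nothing items is the case $J=1$. $\square$

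**Proof** *(Proposition 3).* For a single item, let $X=\sum_j\alpha_j1\{Y\ge j\}$ and $P_j(\theta)=\Pr(Y\ge j)$. The model is an exponential family with statistic $X$. Hence $P_j'=\operatorname{Cov}(X,1\{Y\ge j\})$ and $M=\operatorname{Var}(X)=\sum_j\alpha_jP_j'$. The indicators are nonnegatively correlated, so $P_j'\ge0$ and $M\ge\alpha_j^2P_j(1-P_j)$. It follows that

$$\sqrt M=\sum_j\frac{\alpha_jP_j'}{\sqrt M}\le\sum_j\frac{P_j'}{\sqrt{P_j(1-P_j)}} .$$

Each term on the right has integral at most $\pi$. For a $k$-point design we obtain $\int\sqrt{M(\theta,\xi)}\,d\theta\le\pi J\sum_i\sqrt{w_i}\le\pi J\sqrt k$. The claim follows from $\bar M_v(\xi)\le\big(\int\sqrt{M(\theta,\xi)}\,\Pi\,d\theta\big)^2$. $\square$

## References

Babenko, V. F. (1987). Approximations, widths and optimal quadrature formulae for classes of periodic functions with rearrangement invariant sets of derivatives. *Analysis Mathematica, 13*, 281–306.

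Braess, D., & Dette, H. (2007). On the number of support points of maximin and Bayesian optimal designs. *The Annals of Statistics, 35*, 772–792.

Bürkner, P.-C., Schwabe, R., & Holling, H. (2018). *Optimal designs for the generalized partial credit model.* arXiv:1803.06517.

Faulhuber, M., & Steinerberger, S. (2023). *Maximal polarization for periodic configurations on the real line.* arXiv:2305.01532.

Firth, D., & Hinde, J. P. (1997). On Bayesian D-optimum design criteria and the equivalence theorem in non-linear models. *Journal of the Royal Statistical Society, Series B, 59*, 793–797.

Graßhoff, U., Holling, H., & Schwabe, R. (2012). Optimal designs for the Rasch model. *Psychometrika, 77*, 710–723.

Hobby, C. R., & Rice, J. R. (1965). A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society, 16*, 665–670.

Huynh, H. (1994). On equivalence between a partial credit item and a set of independent Rasch binary items. *Psychometrika, 59*, 111–119.

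Huynh, H. (1996). Decomposition of a Rasch partial credit item into independent binary and indecomposable trinary items. *Psychometrika, 61*, 31–39.

Ma, Y., Wu, Y., & Yang, P. (2024). *On the best approximation by finite Gaussian mixtures.* arXiv:2404.08913.

Mairhuber, J. C., Schoenberg, I. J., & Williamson, R. E. (1959). On variation diminishing transformations on the circle. *Rendiconti del Circolo Matematico di Palermo, 8*, 241–270.

Masters, G. N. (1982). A Rasch model for partial credit scoring. *Psychometrika, 47*, 149–174.

Motornyi, V. P. (1974). On the best quadrature formula of the form $\sum_{k=1}^np_kf(x_k)$ for some classes of differentiable periodic functions. *Mathematics of the USSR-Izvestiya, 8*, 591–620.

Muraki, E. (1992). A generalized partial credit model: Application of an EM algorithm. *Applied Psychological Measurement, 16*, 159–176.

Nguyên Thi Thiêu Hoa (1987). Best quadrature formulas and methods of reconstructing functions defined by variation diminishing kernels. *Mathematics of the USSR-Sbornik, 58*, 101–117.

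Zhensykbaev, A. A. (1981). Monosplines of minimal norm and the best quadrature formulae. *Russian Mathematical Surveys, 36*(4), 121–180.
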